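# Fundamental Limits of Hypergraph Edge Partitioning for Sparse Computations with Independently Sampled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypergraph edge partitioning, tasks (hyperedges of a fixed size $d$) are divided among $N$ workers. The footprint is the largest number of data items (vertices) that one worker needs. Maheri, Namboodiri and Elia showed that a *blind* partition, fixed before the hypergraph is seen, is near-optimal when the hyperedges are independent and all sufficiently likely. In sparse computations, however, the randomness lies in the data, and tasks that share an item are strongly dependent.

We let each of $n$ vertices be present independently, with its own arbitrary probability, and a task can occur only if all its vertices are present. Our main result concerns task structures of *width one*, a class that contains sparse matrix multiplication, triangle listing and vertex-sampled graphs. For every such structure, all probabilities and every $N$, some blind partition has expected footprint $O((1+\bar\pi)\log^3 n)$, where $\bar\pi$ is the expected optimum with full knowledge of the realization. For width $D$ the bound grows by a factor $D$. The partition depends on the probabilities, and we do not claim that it can be found efficiently.

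For stochastic Kronecker models of width one, we deduce an exact single-letter formula for the exponent of $1+\bar\pi$. We also treat every fixed join with incomparable operands and a uniform density in each operand. Under a population condition, the blind grid partition is then optimal within a constant factor.

## I. Introduction

Hypergraphs describe how the tasks of a computation share data, and partitioning them is a standard way to parallelize sparse computations. For a product of sparse matrices, the hypergraph records every nonzero scalar multiplication [3]. Merely writing it down costs as much as performing the multiplication. It therefore matters how much a partitioner gains by looking at the actual sparsity pattern.

*a) Hypergraph edge partitioning:* We assign each hyperedge to one of $N$ groups and minimize the largest number of vertices that a group uses. An adaptive partitioner sees the hypergraph and has unlimited computing power. A blind partitioner knows only the statistical model, and must assign every potential hyperedge in advance.

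*b) Independent edges:* Maheri, Namboodiri and Elia [1] study hyperedges that appear independently, each with probability above a common floor. Over a wide range of $N$, they show that the optimal footprint is $\Theta(n/N^{1/d})$ with high probability. The blind Interweaved-Cliques design of [2] attains this order.

Their hypotheses exclude the basic sparse computations. In a matrix product, most triples of entries can never form a task, so there is no floor. A single entry also switches many tasks on or off, so the tasks are not independent.

*c) Going beyond independent edges:* We ask whether the near-optimality of blind partitions survives without these two hypotheses. The converse in [1] compares the number of edges in each small vertex set with its expectation. Once vertices are sampled, this comparison is false: a partitioner chooses its set among the vertices that are present, so the set can contain far more edges than expected.

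Our main lemma compares the chosen set with a *different* set. This second set may contain many absent vertices, but its expected size is comparable. Up to a constant factor and an additive error, it contains in expectation as many edges as the chosen set actually contains. Such sets can be selected in advance, and they form the blind partition.

*d) Positioning this work:* For Erdős–Rényi matrices, Ballard et al. [4] prove communication lower bounds under the assumption that the algorithm is independent of the sparsity pattern. Bounds that allow dependence on the pattern are expressed through a partitioning problem in [3] and through entropy inequalities in [6]. Greiner and Jacob [5] use the density of small subgraphs to treat sparse-times-dense products.

For joins, the grid partition is due to Afrati and Ullman [7]. Lower bounds on random instances are known for one round of communication [8], for relations of density $1/2$ [9], and for particular queries [10]. Worst-case upper bounds are given in [11]. We know of no earlier comparison of blind and adaptive footprints that allows an arbitrary probability for every input entry.

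Our proofs borrow several ideas. Fingerprints and containers come from [12]–[14], and we produce fingerprints by Maurey's empirical method, as in [15]. Comparing a sparse random structure with a dense one is the theme of the transference theorems [16], [17]. The greedy construction follows the approach of universal stochastic set cover [18].

## II. Problem Definition and Setup

Logarithms are natural. The edge size $d\ge2$ is fixed. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $d$.

### A. Hypergraph Model

The vertex set is $[n]$, with $n\ge d$. The *ambient set* $\mathbf A$ lists the potential tasks. Each is an ordered tuple $\mathbf e=(e_1,\dots,e_d)$ of distinct vertices, so $|\mathbf A|\le n^d$. For $\mathbf U\subseteq\mathbf A$ and $S\subseteq[n]$, let $\mathbf U[S]$ be the set of edges of $\mathbf U$ whose vertices all lie in $S$. Let $\alpha(\mathbf U)$ be the set of vertices used by $\mathbf U$.

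### B. Metrics and Objective

For $\mathbf X\subseteq\mathbf A$, the optimal maximum vertex footprint is
$$
\pi^\star_{\mathbf X}=\min_{\mathbf X=\mathbf\Phi_1\sqcup\dots\sqcup\mathbf\Phi_N}\ \max_b|\alpha(\mathbf\Phi_b)|.
$$
A *blind partition* is a fixed map $\sigma:\mathbf A\to[N]$. For random $\mathbf X$, we compare
$$
\bar\pi=\mathbb E\,\pi^\star_{\mathbf X}
\qquad\text{and}\qquad
\pi_{\rm bl}=\min_\sigma\ \mathbb E\max_b|\alpha(\mathbf X\cap\sigma^{-1}(b))|.
$$
Clearly $\bar\pi\le\pi_{\rm bl}$.

### C. Statistical Model

Each vertex $v$ belongs to a random set $W$ with probability $p_v\in(0,1]$. Each edge $\mathbf e$ also has a coin that succeeds with probability $\varphi_{\mathbf e}\in[0,1]$. All these choices are independent. The hypergraph $\mathbf X$ consists of the edges of $\mathbf A[W]$ whose coins succeed. Write
$$
w(\mathbf e)=\varphi_{\mathbf e}\prod_{i=1}^dp_{e_i},\qquad
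w(\mathbf U)=\sum_{\mathbf e\in\mathbf U}w(\mathbf e),\qquad
p(S)=\sum_{v\in S}p_v .
$$
Thus $w(\mathbf U)=\mathbb E|\mathbf X\cap\mathbf U|$ and $p(S)=\mathbb E|W\cap S|$.

A position $j\in[d]$ is *sampled* if $p_{e_j}<1$ for some $\mathbf e\in\mathbf A$. The *width* is the least integer $D\ge1$ such that, for each sampled position $j$, the set $\mathbf A$ can be partitioned into *slices* with two properties:

- **(S1)** Different edges in one slice have different $j$th vertices.
- **(S2)** For every $i\ne j$ and every vertex $v$, the edges with $e_i=v$ meet at most $D$ slices.

Every model has a finite width, since single edges can serve as slices.

*Model generality:* The following models have width one, whatever the probabilities are.

- **Sparse matrix products.** The edges are $(\mathsf A_{xy},\mathsf B_{yz},\mathsf C_{xz})$. Slice by $z$, $x$ and $y$ for the three positions, respectively. Output entries have probability one, or a smaller probability if the output is masked. Grouping indices extends this to contractions of two tensors.
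- **Triangle listing in an inhomogeneous random graph.** The data items are the pairs of graph nodes, and the tasks are $(xy,yz,xz)$ with $x<y<z$. The same slices work.
- **Any graph with sampled vertices and edges.** Orient the edges arbitrarily. For either position, slice by the other endpoint.
- **A sparse tensor with dense factors.** The edges are $(\mathsf T_{xyz},\mathsf A_{xr},\mathsf B_{yr},\mathsf C_{zr})$, and only $\mathsf T$ is sampled. Slice by $r$.
- **Independent edges, with no floor.** No position is sampled.

### D. Paper Organization

Section III states the converse bound, the main theorem and the results for Kronecker models and joins. Section IV constructs the blind partition, and Section V concludes. The two main lemmas are proved in Appendix A, and the remaining theorems in Appendix B.

## III. Main Results

The densest set that can be chosen in advance is described by
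$$
M_{\mathbf U}(s)=\max\{w(\mathbf U[S]):S\subseteq[n],\ p(S)\le s\}.
$$
Put $\gamma=2\cdot16^d$. Our converse limits what can be gained by choosing the set afterwards.

**Lemma 1 (Converse bound).** *Consider a model of width $D$. Fix $\mathbf U\subseteq\mathbf A$, an integer $t\ge1$, and $z\ge1$. With probability at least $1-n^{-z}$, every $S\subseteq W$ with $|S|\le t$ satisfies*
$$
|\mathbf X\cap\mathbf U[S]|\le\gamma\,M_{\mathbf U}(2dt)+C_{d,z}\,Dt\log^3n .
$$

*Proof.* See Appendix A-A. The proof replaces present vertices by potential vertices, one position at a time. ∎

The fundamental limit is expressed through the deterministic quantity
$$
\Psi=\min_{S_1,\dots,S_N\subseteq[n]}\ \max\Big\{\max_bp(S_b),\ \ \frac1N\,w\Big(\mathbf A\setminus\bigcup_b\mathbf A[S_b]\Big)\Big\}.
\tag{1}
$$
Its first term is the expected size of a fixed placement. Its second term is the expected number of tasks per worker that this placement misses.

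**Theorem 1 (Near-optimality of blind partitions).** *For every model of width $D$ and every $N\ge1$,*
$$
\frac{\Psi}{CD\log^3n}-1\ \le\ \bar\pi\ \le\ \pi_{\rm bl}\ \le\ (d+1)(2\Psi+\log N).
\tag{2}
$$
*Moreover,*
$$
\pi_{\rm bl}\le CD\,(1+\bar\pi)\log^3n .
\tag{3}
$$

*Proof.* The first inequality in (2) is proved in Section IV-A, and the last in Section IV-B. Together they give (3) when $N\le n^d$. When $N>n^d$, giving each ambient edge its own group is optimal for every realization. ∎

### A. An Exact Exponent for Kronecker Models

Stochastic Kronecker models [19] are a standard description of skewed, self-similar sparsity. Fix disjoint finite sets $\mathcal V_1,\dots,\mathcal V_d$ and a nonempty seed ambient set $\mathcal T\subseteq\mathcal V_1\times\dots\times\mathcal V_d$, with positive vertex and coin probabilities. The $m$th Kronecker power has vertex classes $\mathcal V_i^m$ and ambient set $\mathcal T^m$. Its probabilities are products over the $m$ coordinates.

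For a random element $T=(T_1,\dots,T_d)$ of $\mathcal T$ with law $P$, put
$$
a_0=\mathbb E\log(1/\varphi_T),\qquad a_i=\mathbb E\log(1/p_{T_i})\quad(i\in[d]).
$$
For $\nu\ge0$, define
$$
E_1(P,\nu)=H(T)-\sum_{i=0}^da_i-\nu,\qquad
E_2(P,\nu)=\min_{U:\,I(U;T)\le\nu}\ \max_{i\in[d]}\big(H(T_i\mid U)-a_i\big).
$$
By the support lemma [20], any finite-valued $U$ can be replaced by one with at most $|\mathcal T|+d$ values, without changing $P$, $H(T\mid U)$ or any $H(T_i\mid U)$. Hence the minimum is attained. It is an optimization over the Gray–Wyner region [21] of $T$.

**Theorem 2 (Single-letter limit).** *Suppose that the seed has width one, and let $N=\lceil e^{\nu m}\rceil$. Then*
$$
\lim_{m\to\infty}\frac{\log(1+\bar\pi)}m
=\lim_{m\to\infty}\frac{\log(1+\pi_{\rm bl})}m
=\max\Big\{0,\ \sup_P\min\{E_1(P,\nu),E_2(P,\nu)\}\Big\}.
$$

*Proof.* Appendix B-A evaluates (1) by the method of types and applies Theorem 1. ∎

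The theorem applies, for example, to the product of two independent stochastic Kronecker matrices.

### B. Tighter Bounds for Joins

For uniform densities, the logarithmic loss can often be removed, even when the width is large. Fix sets $I_1,\dots,I_d$ with union $[k]$, none contained in another, and let $q\ge2$. Operand $i$ has the vertices $(i,y)$ with $y\in[q]^{I_i}$, each present with probability $p_i$. Every $x\in[q]^k$ gives the edge $((i,x_{I_i}))_{i\in[d]}$, and all coins succeed. Define
$$
\mu=q^k\prod_ip_i,\qquad
\Lambda_l=q\prod_{i:\,l\in I_i}p_i,\qquad
\Lambda=\min_l\Lambda_l .
$$
Here $\mu=\mathbb E|\mathbf X|$, and $\Lambda_l$ is the expected number of permitted values of index $l$ when the other indices are fixed.

The grid partition cuts the range of index $l$ into $N_l$ intervals. Up to constants, its best load is
$$
\Gamma=\min\Big\{\max_i\ p_i\prod_{l\in I_i}\frac q{N_l}\ :\ N_l\in[1,q],\ \prod_lN_l\le N\Big\},
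$$
where the $N_l$ are real.

**Theorem 3 (Optimality of the grid).** *With constants depending only on $d$ and $k$, we have $\pi_{\rm bl}\le C(\min\{\Gamma,\mu/N\}+\log N)$. In addition:*

*(a) If $\Lambda\ge N\log^3n$, then $\pi_{\rm bl}\le C\Gamma$ and*
$$
\Pr(\pi^\star_{\mathbf X}\ge c\,\Gamma)\ge1-\frac1n-\frac{CN\log^3n}{\Lambda}.
$$

*(b) If $I_i\cup I_j=[k]$ whenever $i\ne j$ and $p_j<1$, then at all densities*
$$
1+\bar\pi\ge c\min\Big\{\Gamma,\ \frac{\mu}{N\log^3n}\Big\}.
$$

*Proof.* See Appendix B-B. ∎

### C. Load Balance

**Proposition 1.** *Any blind partition can be replaced by one in which each group has at most $2\mathbb E|\mathbf X|/N+2$ edges in expectation. The footprint at most doubles in every realization.*

*Proof.* We may assume $w(\mathbf A)>0$. Scan each group, and close a piece as soon as its weight reaches $w(\mathbf A)/N$. This creates at most $N$ closed pieces and at most $N$ remainders, each of weight at most $w(\mathbf A)/N+1$. Give each worker at most two pieces. ∎

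### D. Examples and Remarks

**Example 1 (Random matrix products).** Multiply two independent $q\times q$ matrices of density $p$, with $q$ large. Then $\mu=p^2q^3$, and multiplying the three loads gives $\Gamma\ge q^2(p/N)^{2/3}$. Equality holds for $p^{-2}\le N\le pq^3$, with $N_1=N_3=(N/p)^{1/3}$ and $N_2=(Np^2)^{1/3}$. Theorem 3(b) yields
$$
\bar\pi=\Theta\big(q^2(p/N)^{2/3}\big)\qquad\text{for}\quad p^{-2}\le N\le p^4q^3/\log^9q .
$$
For $p^4q^3\le N\le p^2q^3$, it shows that no partitioner gains more than a polylogarithmic factor over shipping the operands of each multiplication separately.

**Remark 1 (Some loss is necessary).** The factor $\log^3n$ in (3) cannot be replaced by a constant. Let $\mathbf A$ be a matching of $N^2$ pairs, with $p_v=1$ and $\varphi_{\mathbf e}=1/N$. Then $\bar\pi\le4$. Under a blind partition, the group sizes are independent binomials whose means sum to $N$. Either one mean exceeds $\log N$, or at least $N/(2\log N)$ means are at least $1/2$. In both cases the usual balls-into-bins estimate gives $\pi_{\rm bl}=\Omega(\log n/\log\log n)$.

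**Remark 2 (The metric).** The footprint counts every item that a worker touches. Our results do not concern cut metrics, which give each item one free copy.

## IV. Achievable Scheme: Greedy Blind Placement

We first choose vertex sets, and then turn them into a partition of $\mathbf A$. Neither stage looks at $\mathbf X$.

### A. Choosing the Vertex Sets

Set $t=\lfloor4\bar\pi\rfloor+1$. The next lemma converts the existence of good adaptive partitions into a deterministic statement about every heavy part of $\mathbf A$.

**Lemma 2.** *For a sufficiently large constant $C_0=C_0(d)$, every $\mathbf U\subseteq\mathbf A$ with $w(\mathbf U)\ge u_0:=C_0DNt\log^3n$ satisfies*
$$
M_{\mathbf U}(2dt)\ge\frac{w(\mathbf U)}{8\gamma N}.
$$

*Proof.* See Appendix A-B. ∎

We take $C_0$ large enough that $u_0>1$.

*Step 1 (covering).* Start with $\mathbf U=\mathbf A$. While $w(\mathbf U)\ge u_0$, choose a set $S$ attaining $M_{\mathbf U}(2dt)$ and remove $\mathbf U[S]$ from $\mathbf U$. By Lemma 2, each iteration multiplies $w(\mathbf U)$ by at most $1-1/(8\gamma N)$. Since $w(\mathbf A)\le n^d$, there are at most $RN$ iterations, where $R=\lceil8\gamma d\log n\rceil$.

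*Step 2 (merging).* Merge the chosen sets, at most $R$ at a time, into $S_1,\dots,S_N$. Then $p(S_b)\le2dtR$, and the uncovered weight is less than $u_0$. Hence
$$
\Psi\le\max\{2dtR,\ u_0/N\}\le CD(1+\bar\pi)\log^3n .
$$
This is the first inequality in (2).

### B. From Vertex Sets to a Partition

Take sets $S_1,\dots,S_N$ attaining (1). Assign each covered edge to the first $b$ for which $S_b$ contains it. Assign the edges of the uncovered set $\mathbf R$ independently and uniformly to the $N$ groups.

Let $Y_b$ be the number of edges of $\mathbf X\cap\mathbf R$ in group $b$. The footprint of this group is at most $|W\cap S_b|+dY_b$.

A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Jensen's inequality therefore gives
$$
\mathbb E\max_b|W\cap S_b|\le\log\sum_b\mathbb Ee^{|W\cap S_b|}\le2\Psi+\log N .
$$
The same argument, conditionally on $\mathbf X$, gives $\mathbb E\max_bY_b\le2w(\mathbf R)/N+\log N$. Some fixed assignment of $\mathbf R$ does at least as well as the average. This proves the last inequality in (2).

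## V. Conclusions

Near-optimality of blind partitions requires neither independent tasks nor a floor on their probabilities. For structures of width one, seeing the realization improves one plus the expected footprint by a factor of at most $O(\log^3n)$. Any larger gain is already available from the statistical model.

Three questions remain open here. The true worst-case loss at width one lies between $\log n/\log\log n$ and $\log^3n$, up to constants. The greedy construction solves densest-set problems, so it is not efficient in general. Finally, we do not know whether the factor $D$ can be removed. At large width, one sampled vertex can switch on an arbitrary matching, and concentration problems of that kind are related to locally decodable codes [22].

## Appendix A: Main Proofs

For a sum $Y$ of independent $[0,1]$-valued variables and $x\ge0$,
$$
\Pr(Y\ge2\mathbb EY+x)\le e^{-x},\qquad
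\Pr(Y\le\tfrac12\mathbb EY-x)\le e^{-x}.
\tag{4}
$$
These bounds follow from $\mathbb Ee^{Y}\le e^{(e-1)\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-(1-1/e)\mathbb EY}$.

### A. Proof of Lemma 1

Put $L=\log(8n)\le4\log n$ and $K=2d+z+3$.

**Step 1: the good event.** There are at most $n^{2t}$ sets $S\subseteq[n]$ with $|S|\le t$. Apply (4) to the successful coins in each $\mathbf U[S]$. Except with probability $n^{-z-d}$, all these sets satisfy
$$
|\mathbf X\cap\mathbf U[S]|\le2\sum_{\mathbf e\in\mathbf U[S]}\varphi_{\mathbf e}+(2t+z+d)\log n .
\tag{5}
$$

Now fix a sampled position $j$, and let $\kappa(\mathbf e)$ be the slice of $\mathbf e$. The *triples of* $\mathbf e$ are $(\kappa(\mathbf e),i,e_i)$ for $i\ne j$. There are at most $dn^d\le n^{d+2}$ triples in all. A *fingerprint* is a set $Z$ of triples. Define
$$
g_Z(a)=\sum_{\mathbf e\in\mathbf U:\ e_j=a}\varphi_{\mathbf e}\,\mathbf 1[\text{all triples of }\mathbf e\text{ lie in }Z],
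\qquad
\mathcal C(Z)=\{a\in[n]:g_Z(a)\ge3L\}.
$$
Each set $\mathcal C(Z)$ is deterministic, and $\mathcal C(\emptyset)=\emptyset$. By (4), the inequality
$$
|W\cap\mathcal C(Z)|\le2p(\mathcal C(Z))+K|Z|\log n
\tag{6}
$$
holds for all $Z$, except with probability $\sum_{s\ge1}n^{(d+2-K)s}\le n^{-z-d}$.

Since $d+1\le n^d$, with probability at least $1-n^{-z}$ both (5) and (6) hold, the latter for every sampled position. Fix such an outcome for the rest of the proof.

**Step 2: interpolation.** For $0\le j\le d$, call $(S_1,\dots,S_d)$ *$j$-admissible* if

- $p(S_i)\le2t$ for $i\le j$, and
- $S_i\subseteq W$ and $|S_i|\le t$ for $i>j$.

Let $F_j$ be the maximum, over $j$-admissible tuples, of
$$
\sum_{\mathbf e\in\mathbf U\cap(S_1\times\dots\times S_d)}\varphi_{\mathbf e}\prod_{i\le j}p_{e_i}.
$$
For $S\subseteq W$ with $|S|\le t$, the sum in (5) is at most $F_0$. Taking the union of the $S_i$ shows that $F_d\le M_{\mathbf U}(2dt)$. If $j$ is not sampled, then $F_{j-1}\le F_j$.

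Suppose that $j$ is sampled, and fix a tuple attaining $F_{j-1}$. For $i\ne j$, put
$$
r_i(v)=\begin{cases}p_v\,\mathbf 1[v\in S_i],&i<j,\\ \mathbf 1[v\in S_i],&i>j.\end{cases}
$$
Then $\sum_vr_i(v)\le2t$. Give every vertex $a$, present or not, the score
$$
f(a)=\sum_{\mathbf e\in\mathbf U:\ e_j=a}\varphi_{\mathbf e}\prod_{i\ne j}r_i(e_i).
$$
We have $0\le f\le n^d$ and $F_{j-1}=\sum_{a\in S_j}f(a)$.

**Step 3: a short fingerprint for each level set.** Fix $\lambda\ge8L$ and put $\rho=8L/\lambda$. Using fresh randomness, select each slice independently with probability $\rho$. In each selected slice, keep each of its triples $(\kappa,i,v)$ independently with probability $r_i(v)$.

Call an edge *complete* if all its triples were kept. Let $Z$ consist of the triples of the complete edges. An edge has all its triples in $Z$ exactly when it is complete.

By (S2), a pair $(i,v)$ occurs in at most $D$ triples. Therefore
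$$
\mathbb E|Z|\le\rho B,\qquad\text{where }B=2dDt .
\tag{7}
$$
This is the only use of (S2) in this proof.

By (S1), the edges with $e_j=a$ lie in different slices. Hence $g_Z(a)$ is a sum of independent $[0,1]$-valued variables, with mean $\rho f(a)$. By (4), with probability at least $1-2ne^{-L}=3/4$,
$$
\tfrac12\rho f(a)-L<g_Z(a)<2\rho f(a)+L\qquad\text{for all }a .
$$
By Markov's inequality, $|Z|\le2\rho B$ with probability at least $1/2$. Some $Z$ has both properties, and for this $Z$,
$$
\{f\ge\lambda\}\subseteq\mathcal C(Z)\subseteq\{f\ge\lambda/8\},\qquad|Z|\le16LB/\lambda .
$$
Inequality (6) holds for every fingerprint, so it applies although $Z$ depends on $W$. Since $S_j\subseteq W$ and $|S_j|\le t$, we obtain
$$
|S_j\cap\{f\ge\lambda\}|\le2\min\{t,\ p(\{f\ge\lambda/8\})\}+\frac{16KLB\log n}{\lambda}.
\tag{8}
$$

**Step 4: replacing $S_j$.** List $[n]$ in decreasing order of $f$. Let $S_j'$ be the shortest initial segment with $p(S_j')\ge t$, or all of $[n]$ if there is none. Then $p(S_j')\le t+1\le2t$, so replacing $S_j$ by $S_j'$ gives a $j$-admissible tuple.

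Every set $\{f\ge\lambda\}$ is also an initial segment. Hence
$$
F_j\ge\sum_{a\in S_j'}p_af(a)=\int_0^\infty p(S_j'\cap\{f\ge\lambda\})\,d\lambda
\ge\int_0^\infty\min\{t,\ p(\{f\ge\lambda\})\}\,d\lambda .
$$
Now write $F_{j-1}=\int_0^{n^d}|S_j\cap\{f\ge\lambda\}|\,d\lambda$. Bound the integrand by $t$ for $\lambda<8L$, and by (8) otherwise. This gives
$$
F_{j-1}\le16F_j+8Lt+16dKLB\log^2n .
$$
Iterating over $j$ and using (5), we conclude that every $S\subseteq W$ with $|S|\le t$ satisfies
$$
|\mathbf X\cap\mathbf U[S]|\le\gamma M_{\mathbf U}(2dt)+O_{d,z}\big(t\log n+B\log^3n\big).
\tag{9}
$$
Substituting $B=2dDt$ proves the lemma. ∎

### B. Proof of Lemma 2

Write $u=w(\mathbf U)\ge u_0$. We first show that
$$
\Pr(|\mathbf X\cap\mathbf U|\ge u/4)\ge3/4 .
\tag{10}
$$

Call $v$ *random* if $p_v<1$. A random vertex $v$ and any other vertex $v'$ lie together in at most $d^2D$ edges. Indeed, fix their positions $j$ and $i$. Position $j$ is sampled, so by (S2) these edges lie in at most $D$ slices. By (S1), each slice contains at most one of them.

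For random $v$, put
$$
\Delta_v=\frac1{p_v}\sum_{\mathbf e\in\mathbf U:\ v\in\mathbf e}w(\mathbf e),
\qquad\text{so that}\qquad
\sum_vp_v\Delta_v\le du .
$$
Let $\mathcal H$ be the set of random vertices with $\Delta_v>u/(128d)$. Then $p(\mathcal H)\le128d^2$.

**Edges meeting $\mathcal H$.** We have $|\alpha(\mathbf X)|\le N\pi^\star_{\mathbf X}$. By the bound on common edges, each random vertex therefore lies in at most $d^2DN\pi^\star_{\mathbf X}$ edges of $\mathbf X$.

By (4), $|W\cap\mathcal H|\le256d^2+2\log n$ except with probability $n^{-2}$. Also, $|W\cap\mathcal H|\,\pi^\star_{\mathbf X}\le n^2$ always. Thus the total weight of the edges meeting $\mathcal H$ is at most
$$
d^2DN\,\mathbb E\big[|W\cap\mathcal H|\,\pi^\star_{\mathbf X}\big]
\le d^2DN\big((256d^2+2\log n)\bar\pi+1\big)\le u/2,
$$
provided $C_0$ is large.

**The remaining edges.** Let $Y$ count the edges of $\mathbf X\cap\mathbf U$ that avoid $\mathcal H$. Then $\mathbb EY\ge u/2$. We bound its variance by considering three kinds of ordered pairs of edges.

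- Distinct edges with no common random vertex are independent.
- Distinct edges $\mathbf e,\mathbf e'$ with exactly one common random vertex $v$ occur together with probability $w(\mathbf e)w(\mathbf e')/p_v$. Such pairs contribute at most $\sum_{v\notin\mathcal H}p_v\Delta_v^2\le u^2/128$.
- Each edge shares two or more random vertices with at most $d^4D$ edges. These pairs and the diagonal contribute at most $(1+d^4D)u$, which is at most $u^2/128$ for large $C_0$.

Hence $\operatorname{Var}Y\le u^2/64$, and Chebyshev's inequality gives (10).

**Conclusion.** By Markov's inequality, $\pi^\star_{\mathbf X}\le t$ with probability at least $3/4$. The conclusion of Lemma 1, with $z=2$, also holds with probability at least $3/4$. So some outcome satisfies both of these events and the event in (10).

In that outcome, one group of an optimal partition contains at least $u/(4N)$ edges of $\mathbf U$. Its vertex set lies in $W$ and has size at most $t$. Therefore
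$$
\frac u{4N}\le\gamma M_{\mathbf U}(2dt)+C_{d,2}Dt\log^3n .
$$
If $C_0\ge8C_{d,2}$, the last term is at most $u/(8N)$, and the lemma follows. ∎

## Appendix B: Additional Proofs

### A. Proof of Theorem 2

Products of seed slices satisfy (S1) and (S2) with $D=1$. Since $\log n$ and $\log N$ are $O(m)$, inequality (2) shows that $1+\bar\pi$, $1+\pi_{\rm bl}$ and $1+\Psi$ agree up to factors polynomial in $m$. It therefore suffices to find the exponent of $1+\Psi$. Let $E$ denote the claimed limit.

We use the standard estimates for types on fixed alphabets [20, Ch. 2]. There are polynomially many types of length $m$. A type class, or a conditional type class, has size between $e^{mH-O(\log m)}$ and $e^{mH}$, where $H$ is the corresponding entropy or conditional entropy.

An edge of type $P$ has weight $\exp(-m\sum_{i=0}^da_i)$, and its $i$th vertex has probability $e^{-ma_i}$.

**Upper bound.** We treat each type $P$ separately. If $E_1(P,\nu)\le E$, leave its class uncovered. Its weight is at most $Ne^{mE}$.

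Otherwise $E_2(P,\nu)\le E$. Take an optimal $U$, and round the law of $(U,T)$ to a joint type $Q$ with the same $T$-marginal. All entropies change by $o(1)$, uniformly in $P$.

A uniformly random sequence $\mathbf u$ of type $Q_U$ has joint type $Q$ with a given edge of type $P$ with probability at least $e^{-m(\nu+o(1))}$. By a union bound over the edges, there is a list of $e^{m(\nu+o(1))}$ sequences such that every edge of type $P$ has joint type $Q$ with one of them.

For each listed $\mathbf u$, let $S(\mathbf u)$ contain, for every $i$, all vertices of $\mathcal V_i^m$ that have joint type $Q_{U,T_i}$ with $\mathbf u$. These sets cover the class of $P$, and
$$
p(S(\mathbf u))\le\sum_ie^{m(H_Q(T_i\mid U)-a_i)}\le e^{m(E+o(1))}.
$$
Merge them into $N$ sets, $e^{o(m)}$ at a time, and take unions over all types. This gives $\Psi\le e^{m(E+o(1))}$.

**Lower bound.** Pass to a subsequence along which $m^{-1}\log(1+\Psi)$ tends to its lower limit $\psi\ge0$. Fix $P$ with $E_1(P,\nu)>\psi$. We must show that $E_2(P,\nu)\le\psi$.

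Choose types $P_m\to P$ and sets attaining (1). For large $m$, the class of $P_m$ has weight greater than $2N\Psi$. Its edges have equal weights, so at least half of them are covered. Hence some $S_b$ contains a family $\mathbf Y$ of at least $e^{m(H(P_m)-\nu-o(1))}$ edges of this type.

Let $(T^{(1)},\dots,T^{(m)})$ be uniform on $\mathbf Y$, and let $J$ be an independent uniform element of $[m]$. Put
$$
T=T^{(J)},\qquad U=(J,T^{(1)},\dots,T^{(J-1)}).
$$
Then $T$ has law $P_m$, and $H(T\mid U)=m^{-1}\log|\mathbf Y|$ by the chain rule. Thus $I(U;T)\le\nu+o(1)$.

Since $p(S_b)\le\Psi$, the edges of $\mathbf Y$ use at most $\Psi e^{ma_i}$ vertices in position $i$, with $a_i$ evaluated at $P_m$. Conditioning does not increase entropy, so
$$
H(T_i\mid U)\le\frac1mH\big(T_i^{(1)},\dots,T_i^{(m)}\big)\le a_i+\psi+o(1).
$$
Reduce $U$ to $|\mathcal T|+d$ values, and pass to a convergent subsequence of the joint laws. The limit shows that $E_2(P,\nu)\le\psi$. Hence $E\le\psi$. ∎

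### B. Proof of Theorem 3

**Achievability.** Take numbers $N_l$ attaining $\Gamma$. Cut the range of index $l$ into $\lfloor N_l\rfloor$ intervals, each of length at most $3q/N_l$. The vertices of the resulting boxes give $\Psi\le d3^k\Gamma$. Empty sets give $\Psi\le\mu/N$. Now apply (2).

**A deterministic bound.** We claim that
$$
M_{\mathbf A}(s)\le\frac\mu N\cdot\frac s\Gamma\qquad\text{for }0<s<\Gamma .
\tag{11}
$$
The argument is the usual entropy proof of Shearer's inequality [23]. Suppose that $p(S)\le s$ and $|\mathbf A[S]|=\theta q^k/N$, with $\theta>0$. Let $\xi\in[q]^k$ be uniform on these edges, and put $y_l=\exp H(\xi_l\mid\xi_1,\dots,\xi_{l-1})\in[1,q]$. Then
$$
\prod_ly_l=\frac{\theta q^k}N,\qquad
\prod_{l\in I_i}y_l\le e^{H(\xi_{I_i})}\le\frac s{p_i}.
$$
The numbers $N_l=q/y_l$ have product $N/\theta$ and give load at most $s$. Since $s<\Gamma$, we must have $\theta<1$. Decrease the $N_l$, keeping each at least $1$, until their product is $N$. This raises the load by a factor of at most $1/\theta$. Hence $\Gamma\le s/\theta$, which proves (11).

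In both parts below, the slices for position $j$ are obtained by fixing $x$ outside $I_j$. They always satisfy (S1).

**Part (b).** The hypothesis gives (S2) with $D=1$. Take $t$ and $u_0$ as in Section IV-A. If $\mu<u_0$, then $1+\bar\pi\ge c\mu/(N\log^3n)$. Otherwise Lemma 2 gives $M_{\mathbf A}(2dt)\ge\mu/(8\gamma N)$, and (11) forces $2dt\ge\Gamma/(8\gamma)$.

**Part (a).** Here $n\ge4$, so $1\le N\le\Lambda\le q\le n$. We first note that
$$
\Lambda/N\le\Gamma\le\mu/\Lambda .
\tag{12}
$$
The lower bound holds because operand $i$ has load at least $p_iq/N\ge\Lambda/N$. For the upper bound, take all $N_l=1$. Every other operand has an index outside $I_i$, so
$$
\frac{\mu}{p_iq^{|I_i|}}\ge\prod_{l\notin I_i}\Lambda_l\ge\Lambda .
$$
In particular $\Gamma\ge\log^3n\ge\log N$, and therefore $\pi_{\rm bl}\le C\Gamma$.

Next we show that $|\mathbf X|$ is concentrated. The pairs of tuples that agree exactly on a nonempty set $J\subseteq[k]$ contribute to its variance at most
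$$
\frac{\mu^2}{q^{|J|}\prod_{i:\,I_i\subseteq J}p_i}\le\frac{\mu^2}{\prod_{l\in J}\Lambda_l}\le\frac{\mu^2}\Lambda .
$$
All other pairs are independent. Thus $|\mathbf X|\ge\mu/2$ except with probability $O(1/\Lambda)$.

Put $t=\lfloor\Gamma/(16d\gamma)\rfloor$. We will show that $\pi^\star_{\mathbf X}>t$ with the stated probability. If $t=0$, this follows from $\mathbf X\ne\emptyset$. Otherwise we repeat the proof of Lemma 1 with $\mathbf U=\mathbf A$ and $z=1$, changing only the bound (7).

For $j\in[d]$ and $l\in I_j$, define
$$
\Theta_{j,l}=\sum_{y\in[q]^{[k]\setminus\{l\}}}\ \prod_{i<j:\ l\notin I_i}p_i\ \prod_{i>j:\ l\notin I_i}\mathbf 1[(i,y_{I_i})\in W],
\qquad
\Theta=\sum_j\sum_{l\in I_j}\Theta_{j,l}.
$$
Then $\mathbb E\Theta_{j,l}=\mu/\Lambda_l$, so $\mathbb E\Theta\le dk\mu/\Lambda$.

Consider Step 3 for position $j$. Fix $i\ne j$ and choose $l\in I_j\setminus I_i$. Each triple of $Z$ in position $i$ comes from a complete edge $x$, and it is determined by $y=x_{[k]\setminus\{l\}}$.

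For a given $y$ to arise in this way, its slice must be selected. In addition, its triple in each position $i'$ with $l\notin I_{i'}$ must be kept. This has probability at most $\rho$ times the term of $y$ in $\Theta_{j,l}$. Summing over $y$ and $i$ shows that, for the fixed outcome $W$, inequality (7) holds with $B=d\Theta$.

The rest of that proof is unchanged. By (9) and (11), except with probability $1/n$, every $S\subseteq W$ with $|S|\le t$ satisfies
$$
|\mathbf X[S]|\le\frac\mu{8N}+O\big(t\log n+\Theta\log^3n\big).
$$
By (12), the error term has expectation $O(\mu\log^3n/\Lambda)$. By Markov's inequality, it is at most $\mu/(8N)$ except with probability $O(N\log^3n/\Lambda)$.

When all these events hold, $N$ groups of footprint at most $t$ contain at most $\mu/4<|\mathbf X|$ edges. Hence $\pi^\star_{\mathbf X}\ge t+1>\Gamma/(16d\gamma)$. ∎
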